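# An asymptotically most powerful test of fluent switching, with guaranteed level, for systems with a "warm" stand-by unit

Claude

*Autonomous unpublished manuscript*

A nonparametric test of Sedyakin's hypothesis for redundant systems is constructed. Its level is guaranteed for all sample sizes and all continuous lifetime distributions. Under a condition on early failures only, its statistic has a standard normal limit. For regular lifetime laws, the smallest detectable switching damage is shown to be of order $(n\ln n)^{-1/2}$, and the test attains the limiting power of the best test that knows the unit distributions. The existing tests based on means have no power at this order.

**Keywords:** Goodness-of-fit; Infinite Fisher information; Local power; Redundant system; Sedyakin model; Stand-by

**AMS Subject Classification:** 62G10; 62G20; 62N05; 60K10

## 1. Introduction

A spare unit kept under a reduced ("warm") load ages slowly and is ready to take the full ("hot") load when the main unit fails. Reliability calculations usually assume that the switch is fluent, that is, harmless to the spare. We ask how small a harm can be detected from failure times without a parametric model.

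Consider one main unit and one stand-by unit. Let $F_1$ and $F_2$ be the lifetime c.d.f. in "hot" and "warm" conditions. Throughout, both are continuous and vanish at zero. Put $S_j=1-F_j$, and let $F$ be the c.d.f. of the system lifetime. For a non-decreasing $G$ write $G^{-1}(u)=\inf\{x\ge0:G(x)\ge u\}$, with $\inf\emptyset=\infty$. By Sedyakin's principle [2], a time $y$ in "warm" conditions is worth the time $g(y)=F_1^{-1}(F_2(y))$ in "hot" conditions.

Hypothesis $H_0$: if the main unit fails at $y$, the stand-by unit has failed by $t\ge y$ with probability $F_1(t-y+g(y))$. Then $F=K$, where

$$K(t)=\int h_t\,dF_1,\qquad h_t(y)=\mathbf 1_{\{y\le t\}}F_1(t-y+g(y)).\tag{1}$$

This is the c.d.f. of $Y+(W-g(Y))_+$ for independent $Y,W\sim F_1$, so $K$ is continuous. The accelerated failure time hypothesis $H_0^*$ is the special case $F_2(t)=F_1(rt)$, and all our results cover it.

Alternative $H_{p,q}$: with $g_p=F_1^{-1}(F_2+pS_2)$, the c.d.f. $F$ equals

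$$K_{p,q}(t)=(1-q)\int_0^tF_1(t-y+g_p(y))\,dF_1(y)+qF_1(t).\tag{2}$$

For $q=0$ this is the alternative simulated in [1], in which the c.d.f. of the spare jumps at the switch. The parameter $q$ is the probability that the switch itself fails.

Bagdonavičius, Masiulaitytė and Nikulin [1] compare the empirical c.d.f. $\hat F^{(1)}$ of $n$ systems with the plug-in estimator $\hat F^{(2)}$ of (1). Their Theorems 3.1 and 3.2 state that, for continuous positive densities,

$$X=\sqrt n\int_0^\infty[\hat F^{(1)}(t)-\hat F^{(2)}(t)]\,dt\tag{3}$$

is asymptotically normal under $H_0^*$ and $H_0$. The resulting tests compare means only. Their limit variance is infinite unless lifetimes have a second moment, and under $H_0$ a density has to be estimated.

The subject is continued in the thesis [3] and, parametrically, in [4]. Parametric tests for fixed switching times are given in [5]. The tail conditions needed for averages of quantile transforms such as $g$ are studied in [6]. We know of no finite-sample or optimal test for the problem of [1].

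With the data and hypotheses of [1], we obtain the following.

1. A test whose level is guaranteed for all sample sizes and all continuous $F_1,F_2$. Under the assumptions of [1] it is consistent against every $F\ne K$ (Theorem 3.1).
2. A standard normal limit for a reweighted form of (3), with no moment condition and no variance or density to estimate (Theorem 3.2).
3. The best possible power against $H_{p,q}$. Our test attains it at $p,q$ of order $(n\ln n)^{-1/2}$, where the tests based on (3) are powerless (Theorem 4.2).

The reason for this rate is as follows. Under $H_0$ an early system failure needs two early unit failures, whereas after a damaging switch one is enough. So the score behaves like $K^{-1/2}$, whose variance diverges logarithmically.

Such a divergence is known to give the norming $\sqrt{n\ln n}$ in parametric models [7]. For mixtures with known components and infinite information, see [8]. We also borrow two ideas: bounding a p-value over a confidence set for the nuisance parameter [9], and averaging powers of p-values [10].

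## 2. Nonparametric bounds for the reliability of the system

As in [1], we observe three independent samples:

a) $T_{11},\dots,T_{1n_1}$ from $F_1$, with empirical c.d.f. $\hat F_1$;

b) $T_{21},\dots,T_{2n_2}$ from $F_2$, with empirical c.d.f. $\hat F_2$;

c) $T_1,\dots,T_n$ from $F$, with empirical c.d.f. $\hat F^{(1)}$.

The estimator $\hat F^{(2)}$ is (1) with $F_1,F_2$ replaced everywhere by $\hat F_1,\hat F_2$.

We use two known inequalities. For the empirical c.d.f. $\hat G$ of $N$ observations from $G$ [11],

$$\mathbf P(\sup|\hat G-G|>\rho)\le2e^{-2N\rho^2}.\tag{4}$$

For i.i.d. $W_1,\dots,W_N\in[0,1]$ and $L>0$, Theorem 1 of [12] implies that with probability at least $1-3e^{-L}$

$$\Big|\frac1N\sum W_i-\mathbf EW_1\Big|\le\Big(\frac{2L}N\cdot\frac1N\sum W_i^2\Big)^{1/2}+\frac{3L}N.\tag{5}$$

Fix $\eta\in(0,1)$ and set $L=\ln\{3(2n_1+n_2)/\eta\}$, $e_j=L/n_j$,

$$\overline F_j=1\wedge\Big(\hat F_j+\sqrt{2e_j\hat F_j}+4e_j\Big),\qquad \underline F_j=\Big(\hat F_j-\sqrt{2e_j\hat F_j}-4e_j\Big)_+.$$

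These functions are non-decreasing. For $\underline F_j$ this holds because $v-\sqrt{2e_jv}-4e_j$ is convex in $v$ and negative at zero. Put

$$\overline h_t(y)=\mathbf 1_{\{y\le t\}}\overline F_1\big(t-y+\underline F_1^{-1}(\overline F_2(y))\big),$$

$$\overline K(t)=\int\overline h_t\,d\hat F_1+\Big(2e_1\int\overline h_t^{\,2}\,d\hat F_1\Big)^{1/2}+4e_1.\tag{6}$$

**Lemma 2.1:** *The event $\Omega$ that $\underline F_j\le F_j\le\overline F_j$ $(j=1,2)$ and $K\le\overline K$ everywhere has probability at least $1-\eta$.*

**Proof:** Take $0=s_0<\dots<s_{n_1}=\infty$ with $K(s_i)=i/n_1$. Apply (5) to $h_{s_i}(T_{11}),\dots,h_{s_i}(T_{1n_1})$ for $0<i<n_1$; at the end points the inequality is trivial. Since $h_t$ increases with $t$ and $1/n_1\le e_1$, these inequalities give, for all $t$,

$$K(t)\le\int h_t\,d\hat F_1+\Big(2e_1\int h_t^2\,d\hat F_1\Big)^{1/2}+4e_1.$$

Next apply (5) to the indicators of failure by the $i/n_j$-quantiles of $F_j$. The grid point to the left of $t$ gives $F_j(t)\le\overline F_j(t)$, and the one to the right gives $F_j(t)\ge\underline F_j(t)$. These bounds imply $h_t\le\overline h_t$, hence $K\le\overline K$. Fewer than $2n_1+n_2$ inequalities were used. $\square$

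In asymptotic statements, $n\to\infty$, $n_j/n\to l_j\in(0,\infty)$ and $\eta\asymp1/n$. We write $\ell=(\ln n)/n$. The letters $c,C$ denote positive constants which may change from line to line.

**Condition A.** On some interval $(0,t_0]$, $F_1$ is strictly increasing, $\ln F_1$ is concave, and $cF_1^\gamma\le F_2\le CF_1$ for some $\gamma\in[1,3/2)$.

The error of $\hat F^{(1)}$ is of order $\sqrt{K/n}$. The next lemma bounds the errors of $\hat F^{(2)}$ and $\overline K$ using a higher power of $K$. This is why ignorance of $F_1$ and $F_2$ will cost nothing in the limit.

**Lemma 2.2:** *Assume A, and put $\nu=(4-\gamma)/(2+2\gamma)>1/2$. There is $t_1>0$ such that, for $\tilde K=\hat F^{(2)}$ or $\tilde K=\overline K$, all $t\le t_1$ and large $n$,*

$$\mathbf E\,\mathbf 1_\Omega|\tilde K(t)-K(t)|\le C\big(\sqrt\ell\,K(t)^\nu+\ell\big).$$

**Proof:** We work on $\Omega$, where $\hat F_j\le2F_j+10e_j$. Hence, for some $C_0\ge1$, each $G\in\{\hat F_j,\underline F_j,\overline F_j\}$ satisfies

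$$|G-F_j|\le C_0\big(\sqrt{\ell F_j}+\ell\big).\tag{7}$$

Both estimators are built from

$$\tilde h_t(y)=\mathbf 1_{\{y\le t\}}G_1(t-y+\tilde g(y)),\qquad\tilde g=G_0^{-1}\circ G_2,$$

where $(G_0,G_1,G_2)$ is $(\hat F_1,\hat F_1,\hat F_2)$ or $(\underline F_1,\overline F_1,\overline F_2)$. Choose $t_1$ so small that all arguments of $F_1$ below lie in $(0,t_0]$, and let $0<y\le t\le t_1$.

The function $R(v)=F_1(t-y+F_1^{-1}(v))$ is non-decreasing. By log-concavity, $R(v)/v$ is non-increasing. Therefore

$$|R(v')-R(v)|\le R(v)\,|v'-v|/v.\tag{8}$$

Since $R(F_1(y))=F_1(t)$, we have $h_t(y)=R(F_2(y))\le CF_1(t)$.

Suppose $F_1(y)\ge\ell$. By (7), $G_2(y)\le CF_1(y)$, while

$$G_0\big(F_1^{-1}(MF_1(y))\big)\ge(M-C_0\sqrt M-C_0)F_1(y).$$

So $\tilde g(y)\le F_1^{-1}(MF_1(y))$ for a large constant $M$. Then (8) and (7) give $\tilde h_t(y)\le CF_1(t)$.

Now put $v=F_2(y)$ and $w=\sqrt{\ell/v}$, and suppose also that $6C_0w\le1/2$. By (7), $|G_2(y)-v|\le2C_0wv$. At the points $x_\pm=F_1^{-1}(v\pm6C_0wv)$ we have $|G_0-F_1|\le3C_0wv$. Thus $G_0(x_-)<G_2(y)<G_0(x_+)$, so $x_-\le\tilde g(y)\le x_+$. By (8),

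$$|F_1(t-y+\tilde g(y))-h_t(y)|\le6C_0w\,h_t(y).$$

As $h_t(y)\ge v$, replacing $F_1$ here by $G_1$ adds at most $3C_0w\,h_t(y)$. Hence $|\tilde h_t(y)-h_t(y)|\le CwF_1(t)$. If $6C_0w>1/2$, the same bound follows from the previous paragraph.

We have shown that for all $y>0$

$$|\tilde h_t(y)-h_t(y)|\le C\sqrt\ell\,F_1(t)F_1(y)^{-\gamma/2}\mathbf 1_{\{y\le t\}}+\mathbf 1_{\{F_1(y)<\ell\}},$$

$$\tilde h_t^2(y)\vee h_t^2(y)\le CF_1(t)^2\mathbf 1_{\{y\le t\}}+\mathbf 1_{\{F_1(y)<\ell\}}.$$

The right sides are non-random. Their $dF_1$-integrals are at most $C\sqrt\ell F_1(t)^{2-\gamma/2}+\ell$ and $CF_1(t)^3+\ell$. The second of these controls the square root in (6), by Jensen's inequality, and also

$$\mathbf E\Big|\int h_t\,d(\hat F_1-F_1)\Big|\le\Big(\frac1{n_1}\int h_t^2\,dF_1\Big)^{1/2}.$$

Since $2-\gamma/2\le3/2$, we get $\mathbf E\mathbf 1_\Omega|\tilde K(t)-K(t)|\le C(\sqrt\ell F_1(t)^{2-\gamma/2}+\ell)$. It remains to note that $K(t)\ge\int_0^tF_2\,dF_1\ge cF_1(t)^{1+\gamma}$. $\square$

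## 3. Goodness-of-fit

For $0<a<b\le1$ put $\varphi(u)=\big((u\vee a)^{-1/2}-b^{-1/2}\big)_+$. Under the uniform law on $(0,1)$ its mean and variance are

$$m_n=\sqrt b-\sqrt a,\qquad\sigma_n^2=\ln(b/a)-2+2\sqrt{a/b}-m_n^2.$$

Define

$$\xi=\frac{\varphi-m_n}{\sigma_n},\qquad Z(G)=\frac1{\sqrt n}\sum_{i=1}^n\xi(G(T_i)).\tag{9}$$

For a continuous c.d.f. $G$,

$$Z(G)=\frac{\sqrt n}{2\sigma_n}\int_{\{a\le G\le b\}}(\hat F^{(1)}-G)\,G^{-3/2}\,dG.$$

So $Z(\hat F^{(2)})$ is an analogue of (3) with the weight moved to early failures. In asymptotic statements we require

$$b\to0,\qquad a/\ell\to\infty,\qquad\ln(b/a)\sim\ln n.\tag{10}$$

For example, take $a=(\ln n)^2/n$ and $b=1/\ln n$ for large $n$. Under (10), $\sigma_n^2\sim\ln n$ and $\sup|\xi|=o(\sqrt n)$.

To cover other departures from $H_0$, put for real $u$

$$h_t^{[u]}(y)=\mathbf 1_{\{y\le t\}}F_1\big(t-y+F_1^{-1}(F_2(y)+u)\big),\qquad K^{[u]}(t)=\int h_t^{[u]}dF_1.$$

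Let $\hat K^{[u]}$ be the same expression in $\hat F_1,\hat F_2$.

Split the level $\alpha\in(0,1)$ into positive parts $\alpha_1+\alpha_2$, and set

$$\eta=\frac{\alpha_1}{2n},\qquad N=\min(n,n_1,n_2),\qquad\rho=\sqrt{\ln(9/\alpha_2)/N}.$$

Let $c_n$ be the $(1-\alpha_1+\eta)$-quantile of $n^{-1/2}\sum_{i\le n}\xi(U_i)$ for independent uniform $U_i$. It does not depend on any unknown distribution. The test rejects $H_0$ if

$$Z(\overline K)>c_n,\tag{11}$$

or if for some $t$

$$\hat F^{(1)}(t)\notin\big[\hat K^{[-2\rho]}(t)-3\rho,\ \hat K^{[2\rho]}(t)+3\rho\big].\tag{12}$$

**Theorem 3.1:** *For all sample sizes and all continuous $F_1,F_2$:*

*(i) under $H_0$ the test rejects with probability at most $\alpha$;*

*(ii) if $\rho'\ge\rho$ and $F(t)\notin[K^{[-4\rho']}(t)-6\rho',\,K^{[4\rho']}(t)+6\rho']$ for some $t$, it rejects with probability at least $1-9e^{-N\rho'^2}$.*

*In particular, if $F_1$ is strictly increasing on $[0,\infty)$ and $\rho\to0$, the test is consistent against every $F\ne K$.*

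**Proof:** Under $H_0$ the $K(T_i)$ are independent and uniform. On $\Omega$ we have $Z(\overline K)\le Z(K)$, since $\xi$ is non-increasing. So (11) has probability at most $\eta+(\alpha_1-\eta)=\alpha_1$.

If $\sup|\hat F_j-F_j|\le\rho'$ for $j=1,2$, the definition of the inverse gives

$$F_1^{-1}(F_2+u-2\rho')\le\hat F_1^{-1}(\hat F_2+u)\le F_1^{-1}(F_2+u+2\rho').$$

Hence

$$\int h_t^{[u-2\rho']}d\hat F_1-\rho'\le\hat K^{[u]}(t)\le\int h_t^{[u+2\rho']}d\hat F_1+\rho'.\tag{13}$$

Let $D=\sup_t|\int h_t\,d\hat F_1-K(t)|$. The function $t\mapsto\int h_t\,d\hat F_1$ is the conditional expectation, given sample a), of the empirical c.d.f. of $T_{1i}+(W_i-g(T_{1i}))_+$, where the $W_i\sim F_1$ are auxiliary independent variables. By Jensen's inequality and (4),

$$\mathbf Ee^{n_1D^2}\le1+\int_0^\infty2e^{s}e^{-2s}ds=3.$$

Thus, with probability at least $1-9e^{-N\rho^2}=1-\alpha_2$, both $D$ and the uniform errors of the three empirical c.d.f. are at most $\rho$. In that case (13) gives, under $H_0$,

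$$\hat K^{[-2\rho]}-3\rho\le K-\rho\le\hat F^{(1)}\le K+\rho\le\hat K^{[2\rho]}+3\rho.$$

This proves (i).

For (ii), suppose $F(t)>K^{[4\rho']}(t)+6\rho'$; the other case is symmetric. By (4) and Hoeffding's inequality, with probability at least $1-9e^{-N\rho'^2}$ the three uniform errors and $|\int h_t^{[4\rho']}d(\hat F_1-F_1)|$ are at most $\rho'$. Then (13) gives

$$\hat K^{[2\rho]}(t)+3\rho\le K^{[4\rho']}(t)+5\rho'<\hat F^{(1)}(t).$$

Finally, if $F_1$ is strictly increasing, then $F_1^{-1}:\mathbb R\to[0,\infty]$ is continuous. So $K^{[u]}(t)\to K(t)$ as $u\to0$, and (ii) applies with a small fixed $\rho'$. $\square$

A departure from fluent switching that leaves $F=K$ cannot be detected from these data by any test.

From now on, $\alpha_1\to\alpha_0\in(0,\alpha]$. We write $\Phi$ for the standard normal c.d.f. and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.2:** *Assume $H_0$ and A. Then $Z(\hat F^{(2)})$ and $Z(\overline K)$ both equal $Z(K)+o_P(1)$ and converge in distribution to $N(0,1)$. Moreover, $c_n\to z_{\alpha_0}$.*

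**Proof:** The variables $\xi(K(T_i))$ have mean 0 and variance 1, and they are bounded by $o(\sqrt n)$. Lindeberg's theorem gives $Z(K)\xrightarrow{\mathcal D}N(0,1)$ and $c_n\to z_{\alpha_0}$.

Let $\tilde K$ be either estimator. Put $s_j=K^{-1}(2^ja)$ for those $j\ge0$ with $2^ja\le K(t_1)$. Let $\Omega'$ be the part of $\Omega$ on which $\tilde K(s_j)\ge2^{j-1}a$ for all these $j$. By Lemma 2.2, Markov's inequality and $\nu>1/2$,

$$1-\mathbf P(\Omega')\le\eta+C\sum_{j\ge0}\Big(\sqrt{\frac\ell{2^ja}}+\frac\ell{2^ja}\Big)\to0.$$

On $\Omega'$, monotonicity gives $\tilde K(t)\ge(K(t)\wedge K(t_1))/4$ whenever $K(t)\ge a$. For large $n$ it follows that $\varphi(\tilde K)=\varphi(K)=0$ where $K>4b$, and that elsewhere

$$|\varphi(\tilde K)-\varphi(K)|\le4(K\vee a)^{-3/2}|\tilde K-K|.$$

Sample c) is independent of $\tilde K$ and $\Omega'$. By Lemma 2.2,

$$\mathbf E\mathbf 1_{\Omega'}|Z(\tilde K)-Z(K)|\le\frac{C\sqrt n}{\sigma_n}\int_0^{4b}\frac{\sqrt\ell\,u^\nu+\ell}{(u\vee a)^{3/2}}\,du\le C\Big(b^{\nu-1/2}+\sqrt{\ell/a}\Big)\to0.\qquad\square$$

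## 4. Power of the test

**Condition B.** $F_1$ has a positive, continuously differentiable density $f_1$ on $(0,\infty)$, $F_2<1$, and for some $\beta,r>0$

$$tf_1'(t)/f_1(t)\to\beta-1,\qquad F_2(t)/F_1(t)\to r^\beta\qquad(t\to0).$$

**Condition C.** With $\lambda_1=f_1/S_1$, for some $x_0>s_0>0$,

$$\sup_{x\ge x_0,\ |s|\le s_0}\ \frac1{\lambda_1(x)^2}\int_x^\infty\frac{f_1'(t+s)^2}{f_1(t)}\,dt<\infty.$$

Condition C is used only to bound the power of competing tests.

Under B, the functions $f_1$, $F_1$ and $F_1^{-1}$ vary regularly at zero with indices $\beta-1$, $\beta$ and $1/\beta$, and $tf_1(t)/F_1(t)\to\beta$ [13, Ch. 1]. Hence $f_1'F_1/f_1^2\to1-1/\beta<1$, so A holds with $\gamma=1$. On bounded intervals, $x\asymp x'$ is equivalent to $F_1(x)\asymp F_1(x')$ and implies $f_1(x)\asymp f_1(x')$.

Put

$$\kappa=r^\beta+\beta\int_0^1[z(1-z+rz)]^{\beta-1}dz,\qquad\omega=\frac{r^{1-\beta}-r}{1-r}>0,$$

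with $\omega=\beta$ if $r=1$. With $\varepsilon_n=(n\ln n)^{-1/2}$, we consider sequences such that

$$p/\varepsilon_n\to\theta_1,\qquad q/\varepsilon_n\to\theta_2,\qquad\theta_1,\theta_2\in[0,\infty),\tag{14}$$

and we set

$$\delta=\frac{\omega\theta_1+\theta_2}{\sqrt{2\kappa}},\qquad dK^*=\Big(1+\frac{\delta\,\xi(K)}{\sqrt n}\Big)dK.\tag{15}$$

For large $n$, $K^*$ is a c.d.f. Denote by $k$, $k^*$, $k_{p,q}$ the densities of $K$, $K^*$, $K_{p,q}$.

**Lemma 4.1:** *Under B and (14), there is $t_2>0$ such that*

$$n\int_0^{t_2}\big(\sqrt{k_{p,q}}-\sqrt{k^*}\big)^2dt\to0.$$

*If C holds or $p=0$, the same is true of the integral over $(0,\infty)$.*

**Proof:** We have $k_{p,q}=(1-q)k_p+qf_1$, where

$$k_p(t)=[F_2(t)+pS_2(t)]f_1(t)+\int_0^tf_1(t-y+g_p(y))f_1(y)\,dy.$$

The derivatives in $p$ are

$$\dot g_p=\frac{S_2}{f_1(g_p)}=\frac1{(1-p)\lambda_1(g_p)},$$

$$\dot k_p(t)=S_2(t)f_1(t)+\int_0^tf_1'(t-y+g_p(y))\,\dot g_p(y)f_1(y)\,dy.\tag{16}$$

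All bounds below hold with $|f_1'|$ in (16). So Fubini's theorem justifies $k_p-k=\int_0^p\dot k_u\,du$ for almost every $t$ in the ranges where we use it.

*Behaviour near zero.* Let $t\le t_2$ with $t_2$ small, let $p\le F_1(t)$, and write $y=zt$ with $0<z<1$. Then $cy\le g_p(y)\le Ct$. So $t-y+g_p(y)\asymp t$, and at this point $f_1\le Cf_1(t)$ and $|f_1'|\le Cf_1(t)/t$. Since $x^{1-\beta/2}f_1(x)$ increases near zero,

$$\frac{f_1(y)}{f_1(t)}\le z^{\beta/2-1},\qquad\dot g_p(y)f_1(y)\le C(1+z^{\beta/2-1}).\tag{17}$$

Thus $|\dot k_p(t)|\le Cf_1(t)$.

If $t\to0$ and $p/F_1(t)\to0$, then $g_p(zt)/t\to rz$. Dominated convergence, justified by (17), gives

$$\frac{k(t)}{F_1(t)f_1(t)}\to\kappa,\qquad\frac{\dot k_p(t)}{f_1(t)}\to1+(\beta-1)r^{1-\beta}\int_0^1(1-z+rz)^{\beta-2}dz=\omega.$$

In particular, $K\sim\kappa F_1^2/2$ and $f_1/k\sim(2\kappa K)^{-1/2}$. As $k_{p,q}-k=(1-q)(k_p-k)+q(f_1-k)$, we obtain

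$$|k_{p,q}/k-1|\le C\varepsilon_nK^{-1/2}\qquad\text{if }t\le t_2,\ F_1(t)\ge p.\tag{18}$$

*The set $J=\{a\le K\le b\}$.* Here $t\to0$ and $p/F_1(t)\le C\varepsilon_n/\sqrt a\to0$ uniformly. Therefore, uniformly on $J$,

$$k_{p,q}/k-1=\varepsilon_nK^{-1/2}(\delta+o(1)).$$

By (15), $k^*/k-1$ has the same expansion up to $O(\varepsilon_nb^{-1/2})$. Since $k^*\ge k/2$,

$$n\int_J\big(\sqrt{k_{p,q}}-\sqrt{k^*}\big)^2dt\le\frac{o(1)\ln(b/a)+C}{\ln n}\to0.$$

*The rest of $(0,t_2]$.* Outside $J$ we compare each density with $k$. First,

$$n\int_{J^c}\big(\sqrt{k^*}-\sqrt k\big)^2dt\le\delta^2\int_{J^c}\xi(K)^2dK\le C/\sigma_n^2\to0.$$

Next define $\tau_n$ by $F_1(\tau_n)=n^{-1/2}(\ln n)^{-1/4}$. This value exceeds $p$ and $q$ for large $n$. Hence

$$K(\tau_n)\le K_{p,q}(\tau_n)\le F_1(\tau_n)\big[F_1(\tau_n+g_p(\tau_n))+q\big]\le CF_1(\tau_n)^2=o(1/n),$$

so the interval $(0,\tau_n]$ is negligible. By (18) and (10),

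$$n\int_{(\tau_n,t_2]\setminus J}\big(\sqrt{k_{p,q}}-\sqrt k\big)^2dt\le C\,\frac{\ln(1/K(\tau_n))-\ln(b/a)}{\ln n}\to0.$$

This proves the first assertion.

*The interval $(t_2,\infty)$.* Here $k_p\ge F_2(t_2)f_1$, so $\int_{t_2}^\infty(\sqrt{k_{p,q}}-\sqrt{k_p})^2dt\le Cq^2=o(1/n)$. This settles the case $p=0$. In general,

$$(\sqrt{k_p}-\sqrt k)^2\le\frac p4\int_0^p\frac{\dot k_u^2}{k_u}\,du,$$

and $np^2\to0$. So it suffices to bound $\int_{t_2}^\infty\dot k_p^2/k_p\,dt$ uniformly in small $p$.

The first term of (16) contributes at most $1/F_2(t_2)$. Choose $y_0\le t_2$ such that $|g_p(y)-y|\le s_0\wedge(t_2/2)$ for $y\le y_0$ and all small $p$, and split the integral in (16) at $y_0$.

By (17) with $t=y_0$, we have $\int_0^{y_0}\dot g_p\,dF_1\le C$. By Minkowski's inequality and Condition C, the part $y\le y_0$ is therefore bounded in $L^2((t_2,\infty),dt/f_1)$.

By the Cauchy–Schwarz inequality, the square of the part $y>y_0$ is at most

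$$k_p(t)\int_{y_0}^t\frac{f_1'^2}{f_1}(t-y+g_p(y))\,\dot g_p(y)^2\,dF_1(y).$$

Its contribution is thus at most

$$\frac1{(1-p)^2}\int_{y_0}^\infty\frac1{\lambda_1(g_p(y))^2}\int_{g_p(y)}^\infty\frac{f_1'(x)^2}{f_1(x)}\,dx\,dF_1(y).$$

This is bounded by Condition C, because $g_p(y)\ge g(y_0)>0$. $\square$

**Theorem 4.2:** *Assume B, and let $H_{p,q}$ hold with (14).*

*(i) Both $Z(\hat F^{(2)})$ and $Z(\overline K)$ converge in distribution to $N(\delta,1)$, and the probability of (11) tends to $\Phi(\delta-z_{\alpha_0})$.*

*(ii) Suppose that C holds or $p=0$. Consider any tests, even ones that use the true $F_1$ and $F_2$, whose rejection probability under $H_0$ has upper limit at most $\alpha$. Their power has upper limit at most $\Phi(\delta-z_\alpha)$. Thus our test is asymptotically most powerful when $\alpha_2\to0$, simultaneously for all $\theta_1,\theta_2$.*

*(iii) Suppose, in addition to the assumption in (ii), that $F_1$ has finite variance. For both tests of [1], the power minus the rejection probability under $H_0$ tends to zero, however large $\theta_1$ and $\theta_2$ are.*

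**Proof:** Let $\mathbf P$, $\mathbf P^*$, $\mathbf P_{p,q}$ be the joint laws of the three samples when $F=K$, $K^*$, $K_{p,q}$. Under $\mathbf P$, the average $n^{-1}\sum\xi(K(T_i))^2$ has mean 1 and variance at most $\sup\xi^2/n\to0$. Expanding the logarithm gives

$$\ln\frac{d\mathbf P^*}{d\mathbf P}=\delta Z(K)-\frac{\delta^2}2+o_P(1).\tag{19}$$

By Theorem 3.2 and Le Cam's third lemma [14, Example 6.7], both statistics converge to $N(\delta,1)$ under $\mathbf P^*$.

(i) The event $\Omega'$ has the same probability under all three laws. On it, for large $n$, the statistic depends on sample c) only through the $T_i\wedge t_2$.

Compare the laws of $T_i\wedge t_2$ under $K^*$ and $K_{p,q}$. Their atoms at $t_2$ are bounded away from zero. By Lemma 4.1 these atoms differ by at most $\int_0^{t_2}|k_{p,q}-k^*|\,dt=o(n^{-1/2})$. So the squared Hellinger distance between the two laws is $o(1/n)$, and the total variation distance between their $n$-fold products tends to zero. The limit found under $\mathbf P^*$ therefore holds under $\mathbf P_{p,q}$.

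(ii) Now Lemma 4.1 shows that the total variation distance between $\mathbf P^*$ and $\mathbf P_{p,q}$ themselves tends to zero. The bound follows from (19) and the Neyman–Pearson lemma.

(iii) Let $\hat\mu$ and $V_n$ be the empirical mean and variance of sample c). Let $\mu$ and $v\in(0,\infty)$ be the mean and variance of $K$. Both tests of [1] reject when

$$|\sqrt n(\hat\mu-\mu)+A_n|>z_{\alpha/2}\sqrt{V_n+B_n},$$

where $A_n$ and $B_n\ge0$ depend only on samples a) and b).

We have $k^*/k\to1$ uniformly, and

$$\sqrt n\,\Big|\int t\,dK^*-\mu\Big|=\delta\,\Big|\int t\,\xi(K(t))\,dK(t)\Big|\le\frac{\delta m_n(t_2+\mu)}{\sigma_n}\to0.$$

Since $k^*\le2k$, the squared lifetimes are uniformly integrable. Hence under both $\mathbf P$ and $\mathbf P^*$, $\sqrt n(\hat\mu-\mu)\xrightarrow{\mathcal D}N(0,v)$ and $V_n\to v$ in probability.

Convergence to a normal law is uniform over intervals, and $|\sqrt{V_n+B_n}-\sqrt{v+B_n}|\le|\sqrt{V_n}-\sqrt v|$. So the conditional rejection probabilities given $(A_n,B_n)$ under the two laws differ by $o(1)$ uniformly. As in (ii), $\mathbf P^*$ may be replaced by $\mathbf P_{p,q}$. $\square$

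We also record the power against larger and more general departures.

**Theorem 4.3:** *The power of the test tends to one in each of the following cases:*

*(i) B holds, $F=K_{p,q}$ and $(p+q)\sqrt{n\ln n}\to\infty$;*

*(ii) A holds, $F=K_{p,q}$ and $q\sqrt{n\ln n}\to\infty$;*

*(iii) B holds, and $F$ varies with $n$ so that $\rho^{-1}\sup_{t\le\tau}|F(t)-K(t)|\to\infty$ for some fixed $\tau<\infty$.*

**Proof:** (i) The c.d.f. $K_{p,q}$ is non-decreasing in $p$ and $q$, and $Z(\overline K)$ is non-increasing in each $T_i$. Compare with $(p,q)=(\theta\varepsilon_n,0)$ and $(0,\theta\varepsilon_n)$, apply Theorem 4.2(i), and let $\theta\to\infty$.

(ii) Define $K^*$ by (15) with an arbitrary $\delta>0$. The convergence of $Z(\overline K)$ to $N(\delta,1)$ under $\mathbf P^*$ used only A. The proof of Lemma 2.2 gives $K\le CF_1^2$ near zero. So on a fixed neighbourhood of zero, for large $n$,

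$$K_{p,q}-K\ge q(F_1-K)\ge cq\sqrt K\ge\frac{2\delta\sqrt K}{\sigma_n\sqrt n}\ge K^*-K.$$

On $\Omega'$ only this neighbourhood matters. By monotonicity, the lower limit of the power is at least $\Phi(\delta-z_{\alpha_0})$. Let $\delta\to\infty$.

(iii) We show that $\sup_{t\le\tau}|K^{[u]}(t)-K(t)|\le C|u|$. We may assume $|u|\le S_2(\tau)/2$. The points $y\le\tau$ with $F_2(y)\le2|u|$ have $F_1$-measure at most $C|u|$.

For the other $y\le t$ and for $|u'|\le|u|$, the point $x=F_1^{-1}(F_2(y)+u')$ stays bounded and $x\asymp y$. Therefore

$$\frac{\partial}{\partial u'}h_t^{[u']}(y)=\frac{f_1(t-y+x)}{f_1(x)}\le C\frac{f_1(t)}{f_1(y)}.$$

The $dF_1$-integral of the right side over $(0,t]$ is $Ctf_1(t)\le C$, which proves the claim. Now apply Theorem 3.1(ii) with $\rho'$ a small fixed multiple of $\sup_{t\le\tau}|F-K|$. Then $\rho'/\rho\to\infty$, so $N\rho'^2\to\infty$. $\square$

With $\alpha_2$ fixed, $\rho\asymp n^{-1/2}$. The test then has the root-$n$ rate against all departures on bounded intervals, and the optimal rate against switching damage. With $\alpha_2\to0$ and $\ln\alpha_2=o(n)$, it attains the optimal limiting power and remains consistent against every $F\ne K$.

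## 5. Examples

Let $F_2(t)=F_1(rt)$. Conditions B and C hold for the Weibull, gamma and log-logistic laws, with $\beta$ the shape parameter. In the first two cases the integral in C decreases faster than any power of $x$, while $1/\lambda_1$ grows at most like a power. In the third, the whole expression in C is $O(x^{-\beta})$. This includes log-logistic laws with $\beta\le2$, for which the limit variance in [1] is infinite. The lognormal law with $r\le1$ satisfies A, so Theorems 3.2 and 4.3(ii) apply to it.

For the exponential law simulated in [1], $\beta=\omega=1$ and $\kappa=1+r$. Against a jump $p=\theta/\sqrt{n\ln n}$, the best possible limiting power is

$$\Phi\Big(\frac{\theta}{\sqrt{2(1+r)}}-z_\alpha\Big).$$

Our test with $\alpha_2\to0$ attains it without knowing $r$ or that the law is exponential. The tests based on (3) have efficiency zero against this alternative.

Theorem 3.1 needs less than the assumptions of [1], but Conditions A and B restrict the behaviour at zero and do not follow from those assumptions. The gain in power is asymptotic and amounts to a logarithmic factor in sample size. The constants in (6) and (12) have not been optimized, so the test should be expected to be conservative in small samples. No simulations were carried out.

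## References

[1] V. Bagdonavičius, I. Masiulaitytė and M. Nikulin, *Statistical analysis of redundant systems with "warm" stand-by units*, arXiv:0712.3432 (2007).

[2] N.M. Sedyakin, *On one physical principle in reliability theory*, Techn. Cybernetics 3 (1966), 80–87.

[3] I. Masiulaitytė, *Regression and degradation models in reliability theory and survival analysis*, doctoral dissertation, Vilnius University, 2010.

[4] M.S. Nikulin and R. Tahir, *Application of Sedyakin's model and Birnbaum–Saunders family for statistical analysis of redundant systems with one warm stand-by unit*, Zap. Nauchn. Sem. POMI 396 (2011), 155–171.

[5] N. Martín, *Checking the cumulative exposure model: cumulative chi-squared goodness-of-fit tests for interval-monitored step-stress life tests*, arXiv:2611.29374 (2026).

[6] J. Chhor, X. D'Haultfœuille, J. L'Hour and M. Mugnier, *Asymptotic properties of empirical quantile-based estimators*, arXiv:2607.00219 (2026).

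[7] M. Woodroofe, *Maximum likelihood estimation of a translation parameter of a truncated distribution*, Ann. Math. Statist. 43 (1972), 113–122.

[8] H. Battey, P. McCullagh and D. Xiang, *Non-standard boundary behaviour in two-component mixture models*, arXiv:2407.20162 (2024).

[9] R.L. Berger and D.D. Boos, *P values maximized over a confidence set for the nuisance parameter*, J. Amer. Statist. Assoc. 89 (1994), 1012–1016.

[10] V. Vovk and R. Wang, *Combining p-values via averaging*, Biometrika 107 (2020), 791–808.

[11] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. 18 (1990), 1269–1283.

[12] J.-Y. Audibert, R. Munos and Cs. Szepesvári, *Exploration–exploitation tradeoff using variance estimates in multi-armed bandits*, Theoret. Comput. Sci. 410 (2009), 1876–1902.

[13] N.H. Bingham, C.M. Goldie and J.L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

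[14] A.W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
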